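# A sharp threshold for identifying relative vaccine efficacy in case-only studies under a logistic model with a hidden categorical factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study relative vaccine efficacy in case-only studies with $K$ strains and $d$ vaccination levels. An unrecorded factor with $k\le K$ classes, such as symptom severity or infection history, may confound vaccination and drive case ascertainment and sequencing. We assume a partially linear multinomial logistic model in which the effects of vaccination and of the hidden factor on strain do not vary with covariates. We also assume that the hidden effects are in general position, and that the hidden class composition varies across covariate strata without polynomial constraints. Under these conditions and overlap, relative vaccine efficacy is identified if and only if $k\le K(d-1)/d$. When this inequality holds, it is given by an explicit formula that does not involve $k$. When it fails, even the direction of the effect is unidentified. The formula yields a $\sqrt n$-consistent, asymptotically normal estimator whenever one regression function is learned at a rate faster than $n^{-1/4}$.

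## 1. Introduction

Sieve analysis asks whether a vaccine protects less well against some strains of a pathogen than against others (Gilbert, Self and Ashby, 1998). After licensure, the question is often put to surveillance data that contain only cases. Van der Laan and Gilbert (2023) gave conditions under which such data identify relative vaccine efficacy as a conditional odds ratio. They also developed targeted estimators for it in a partially linear logistic model.

Their conditions require that the variables linking strain to vaccination, ascertainment and sequencing be accounted for. This can fail in three common ways:

1. Strains cause different symptoms, and symptoms determine who is tested.
2. Sequencing depends on an unrecorded feature of the specimen.
3. Unrecorded earlier infections affect both vaccine uptake and strain-specific susceptibility.

They single out the first as a bias that the observed data may be unable to correct. For two strains, our results confirm this concern. Surveillance programmes, however, usually distinguish more than two.

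We show that the additional strains can be used to remove the bias. We add a hidden factor with $k$ classes to the partially linear model, and put no parametric model on its relation to vaccination, ascertainment or sequencing. Suppose that the vaccine effect and the hidden effects are constant across strata, and that the overlap, general position and variation conditions of Section 3 hold. Relative vaccine efficacy is then identified exactly when
$$dk\le (d-1)K \tag{1}$$
(Theorems 1 and 2). With binary vaccination, four strains remove a binary hidden factor and three do not. The identifying formula is the same for every $k$. If $k<\min(d,K)$, it remains valid when the hidden effects vary between strata. When $k$ is known and the hidden effects are constant, finitely many generic strata suffice (Theorem 3). Theorem 4 gives $\sqrt n$ inference with machine learning.

The hidden-factor model is a multinomial version of those used for sensitivity analysis by Rosenbaum and Rubin (1983) and Lin, Psaty and Kronmal (1998), in which the analyst supplies the hidden effects. Methods that identify effects under hidden confounding typically need proxies (Miao, Geng and Tchetgen Tchetgen, 2018), negative controls or sparse effects (Wang et al., 2017), or several outcomes per person (Zhou et al., 2024). Here each case has one outcome, and every strain may be affected by both the vaccine and the hidden factor. The restriction we use is the absence of interactions. Didelez, Kreiner and Keiding (2010) and Bareinboim and Pearl (2012) recover odds ratios under selection from conditional independences among recorded variables, and our model implies none.

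The closest ideas are those of Hui and Walter (1980) and Henry, Kitamura and Salanié (2014), who exploit variation in mixture weights, and Evans and Didelez (2015), who undo selection using algebraic constraints on the population law. We also borrow two techniques. Finding polynomial relations in the null space of a moment matrix follows Vidal, Ma and Sastry (2005). Recovering a hidden change of variables from infinitesimal symmetries follows Kayal (2012). To our knowledge, the threshold (1) and the identifying formula are new.

## 2. Problem formulation and estimand

### 2.1. Setup and data structure

Each infection in the target population is described by $(X,A,U,J,R,\Delta)\sim P_F$, where:

- $X=(W,T)$ collects baseline covariates and infection time;
- $A\in\{0,\dots,d-1\}$ is vaccination status, such as the number of doses;
- $J\in\{0,\dots,K-1\}$ is the strain;
- $U\in\{1,\dots,k\}$ is never recorded;
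- $R$ indicates that the case is ascertained, and $\Delta$ that it is sequenced.

Throughout, $d,K\ge2$ and $1\le k\le K$. The observed law is that of $(X,A,\Delta,\Delta J)$ given $R=1$.

Let $P$ be the law of a complete record $O=(X,A,J)$ given $R\Delta=1$. Let $p(x)$ be the $d\times K$ table with entries
$$p_{aj}(x)=P(A=a,J=j\mid X=x).$$
The observed odds ratios are $\rho_{aj}=p_{aj}p_{00}/(p_{a0}p_{0j})$.

### 2.2. Notation

We write $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $e_0,\dots,e_{d-1}$ for the unit vectors of $\mathbb R^d$. For a $d\times K$ table $N$ with columns $N_j$, let
$$m(N)=N_0\otimes\cdots\otimes N_{K-1}.$$
Its coordinates are $m_\alpha(N)=\prod_jN_{\alpha_j j}$, for $\alpha\in\{0,\dots,d-1\}^K$. Write $\alpha\sim\alpha'$ if $\alpha'$ is a rearrangement of $\alpha$, and define
$$g(N)_{\alpha\alpha'}=1(\alpha\sim\alpha')\,m_\alpha(N)\,m_{\alpha'}(N),\qquad G=E_P[g\{p(X)\}].$$
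Both matrices are positive semidefinite. Let $Q$ be the orthogonal projection onto $\ker G$, and let $G^+$ be the Moore–Penrose inverse.

For $a\ge1$, let $E_{aj}$ act as $e_ae_0^\top$ on tensor factor $j$ and as the identity on the other factors. For $\eta\in\mathbb R^K$, set
$$L_a(\eta)=\sum_j\eta_jE_{aj},\qquad B_{aj}=QE_{aj}(I-Q),\qquad C_a=\big(\langle B_{aj},B_{al}\rangle\big)_{j,l=0}^{K-1}.$$
The $K\times K$ matrix $C_a$ is a function of $P$ alone. Since $\eta^\top C_a\eta=\|QL_a(\eta)(I-Q)\|_F^2$, its kernel consists of those $\eta$ for which $L_a(\eta)$ maps the range of $G$ into itself.

### 2.3. Relative vaccine efficacy and the semiparametric model

We consider the model
$$\log\frac{P_F(J=j\mid A=a,X=x,U=u)}{P_F(J=0\mid A=a,X=x,U=u)}=\beta_{aj}+h_j(x)+\gamma_j(u,x). \tag{2}$$
Here $\beta_{0j}=0$, every term vanishes at $j=0$, and the functions $h_j$ are unrestricted. The estimand is the table $\Theta=(\theta_{aj})$ with $\theta_{aj}=\exp\beta_{aj}$. Its rows are denoted $\theta_a$.

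The *loading matrix* $\Phi(x)$ is the $K\times k$ matrix with entries $\phi_{ju}(x)=\exp\gamma_j(u,x)$. We call the loadings *stable* if they do not depend on $x$.

If $U$ is a baseline variable, Bayes' rule gives $\theta_{aj}=(1-VE_{aj})/(1-VE_{a0})$. Here $VE_{aj}$ is one minus the strain-$j$ hazard ratio for vaccination level $a$, given $W$ and $U$. This is the estimand of van der Laan and Gilbert (2023), adjusted for the hidden confounder.

If $U$ is a severity class, $\theta_{aj}$ is the relative efficacy against disease of each given severity. Suppose in particular that the odds ratios given $X$ alone are constant, and that $P_F(U=u\mid J=j,A,X)=f_j(u)>0$. Then (2) holds with stable loadings $f_j(u)/f_0(u)$, and $\theta_{aj}$ is exactly their estimand.

## 3. Identification of the target parameter

### 3.1. Identification from the observed data distribution

The hidden class composition among sequenced cases of the reference strain is
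$$s_{au}(x)=P_F(U=u\mid A=a,J=0,X=x,R\Delta=1).$$
The rows of the $d\times k$ matrix $s(x)$ sum to one. Polynomials in $s$ are understood as polynomials in its $d(k-1)$ free coordinates.

**Assumption 1.** *Homogeneous relative efficacy:* Model (2) holds.

**Assumption 2.** *Missingness at random given the hidden factor, with overlap:* $R\Delta\perp\!\!\!\perp J\mid A,X,U$, and $P_F(A=a,U=u,R\Delta=1\mid X)>0$ almost surely for all $a,u$.

**Assumption 3.** *General position:* Almost surely, any $k$ rows of $\Phi(X)$ are linearly independent.

**Assumption 4.** *Variation in the hidden composition:* If a polynomial $F$ satisfies $F\{s(X),\Phi(X)\}=0$ almost surely, then $F\{\cdot,\Phi(X)\}$ is almost surely the zero polynomial.

**Theorem 1.** *Suppose Assumptions 1–4 hold, together with one of the following:*

*(a) the loadings are stable and $dk\le(d-1)K$;*

*(b) $k<\min(d,K)$.*

*Then $G$ is singular and, for every $a\ge1$, the kernel of $C_a$ is spanned by $\theta_a$. Hence*
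$$\theta_a=\operatorname*{argmin}_{\eta\in\mathbb R^K:\ \eta_0=1}\ \eta^\top C_a\eta. \tag{3}$$

The result rests on a factorization. Assumptions 1 and 2 imply that (2) also holds among complete records. Summing over $u$ gives
$$p_{aj}(x)=p_{a0}(x)\,e^{h_j(x)}\,\theta_{aj}\sum_us_{au}(x)\phi_{ju}(x). \tag{4}$$
Up to row and column factors, each observed table is therefore $\Theta\circ(s\Phi^\top)$. Adding one row of $s$ to another preserves this form. On the observed table, that operation adds $\theta_{aj}$ times entry $(0,j)$ to entry $(a,j)$. It is thus a symmetry of the polynomial relations satisfied by the data. The proof shows that no other vector of multipliers, up to scale, gives such a symmetry.

Assumption 2 lets ascertainment and sequencing depend on $(A,X,U)$ in any way compatible with overlap. For $k=2$, Assumption 3 says that the $K$ hidden effects $\gamma_j(2,x)-\gamma_j(1,x)$ are distinct. If it holds only for a subset of strains containing the reference strain, the theorem can be applied to that subset.

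With stable loadings, Assumption 4 says that no nonzero polynomial vanishes almost surely at $s(X)$. This holds if $s(X)$ has a density. Calendar time alone can also supply the variation. For example, let $T$ have a density and let $s_{au}(t)\propto\exp(c_{au}t)$, with $c_{ak}=0$ and the other $c_{au}$ linearly independent over the rationals. The proof of Theorem 1 uses the assumption only for polynomials of degree at most $K$ in $s$.

Assumptions 1 and 4 are strong. The first attributes all variation in the observed odds ratios to the hidden factor. For $k\ge2$, the second excludes a constant odds ratio between $A$ and $U$ in $s$, and it excludes a bias that is the same in every stratum. Some condition of this kind is unavoidable, since a constant bias cannot be distinguished from a change in $\Theta$.

### 3.2. Sharpness of the threshold

**Theorem 2.** *Suppose Assumptions 1–4 hold with stable loadings, the entries of $p(X)$ are bounded away from zero, and $dk>(d-1)K$. Then $G$ is nonsingular. Consider all full-data laws that satisfy these same assumptions with the same $k$ and have the same observed law. For every $a,j\ge1$, the values of $\beta_{aj}$ among them are unbounded above and below.*

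Identification thus fails at every such law beyond the threshold. Moreover, within this model the observed law reveals whether (1) holds, because (1) is equivalent to singularity of $G$.

The inequality in part (b) of Theorem 1 has a simple counterpart. If $k\ge\min(d,K)$, every positive table is a product of positive $d\times k$ and $k\times K$ matrices. Assumptions 1 and 2 with unrestricted loadings then place no constraint on $\Theta$.

### 3.3. Identification when the number of classes is known

When $k$ is known, competing explanations of the data need not satisfy Assumptions 3 and 4. Call a full-data law a *competitor* if it has the same observed law as $P_F$ and satisfies Assumptions 1 and 2 with stable loadings and at most $k$ classes.

**Theorem 3.** *Suppose Assumptions 1–3 hold with stable loadings, and $dk\le(d-1)K$.*

*(i) Under Assumption 4, every competitor has the same $\Theta$.*

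*(ii) Suppose instead that $X$ takes $\ell$ values $x_1,\dots,x_\ell$, each with positive probability, where*
$$\ell>(d-1)(K-1)+(k-1)(K-k-1).$$
*For each fixed $\Theta$ and $\Phi$, the same conclusion holds for Lebesgue-almost every $(s(x_1),\dots,s(x_\ell))$.*

## 4. Semiparametric estimation and inference

Let $O_1,\dots,O_n$ be independent complete records. Let $Y_i$ be the table with a one in position $(A_i,J_i)$ and zeros elsewhere, so that $E(Y_i\mid X_i)=p(X_i)$. Write $\dot g(N;H)$ for the derivative of $g$ at $N$ in direction $H$.

We estimate $G$ by a cross-fitted one-step estimator (Chernozhukov et al., 2018). Divide the sample into a fixed number of folds of comparable size. Let $\hat p_i$ be an estimator of $p$ trained outside the fold containing $i$, and set
$$\hat G=\frac1n\sum_{i=1}^n\Big[g\{\hat p_i(X_i)\}+\dot g\{\hat p_i(X_i);Y_i-\hat p_i(X_i)\}\Big].$$
Let $\hat Q$ project onto the eigenvectors of $\hat G$ with eigenvalues below a threshold $\tau_n$. Substituting $\hat Q$ for $Q$ in (3) gives $\hat\theta_a$ by least squares. We put $\hat\beta_{aj}=\log\hat\theta_{aj}$, with an arbitrary value if this is undefined. Neither $k$ nor the loadings are estimated.

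**Condition 1.** *Nuisance rate:* Each $\hat p_i$ has entries in $[0,1]$, and $\|\hat p_i-p\|_{L^2(P)}=o_P(n^{-1/4})$.

**Condition 2.** *Threshold:* $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$.

A superscript minus denotes deletion of the index $j=0$. With $L_a=L_a(\theta_a)$, define
$$V(o)=Q\,\dot g\{p(x);y-p(x)\}\,G^+,$$
$$D_a(o)=\operatorname{diag}(\theta_a^-)^{-1}(C_a^-)^{-1}\big(\langle B_{aj},\,V(o)L_a-L_aV(o)\rangle\big)_{j=1}^{K-1}.$$
Let $D$ stack $D_1,\dots,D_{d-1}$, and let $\beta=(\beta_{aj})_{a,j\ge1}$.

**Theorem 4.** *Under the assumptions of Theorem 1 and Conditions 1 and 2,*
$$\sqrt n(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^nD(O_i)+o_P(1)\longrightarrow_d N\{0,\operatorname{cov}(D)\},$$
*and $\operatorname{cov}(D)$ is nonsingular. It is consistently estimated by the empirical covariance of the estimated influence function, with $G^+$ replaced by the inverse of $\hat G$ on the range of $I-\hat Q$.*

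Wald intervals are therefore asymptotically valid at each fixed law covered by the theorem. We do not claim efficiency, or uniformity as the variation in $s(X)$ vanishes. When that variation is weak, the nonzero eigenvalues of $G$ can be small and large samples may be needed.

## 5. Illustration with four strains

Let $d=2$, $K=4$ and $k=2$, with stable loadings. Row $j$ of $\Phi$ is proportional to $(1,1+t_j)$, where the $t_j$ are distinct and $t_0=0$. Dropping the index $a=1$ from $\rho$ and $\theta$, equation (4) gives
$$\frac{\rho_j(x)}{\theta_j}=\frac{1+s_{12}(x)t_j}{1+s_{02}(x)t_j}.$$
This is the familiar bias factor for a binary confounder.

The four vectors $(\rho_j/\theta_j)_j$, $(t_j\rho_j/\theta_j)_j$, $(1)_j$ and $(t_j)_j$ are therefore linearly dependent. Expanding their determinant shows that the odds ratios of every stratum lie on one quadric:
$$\sum_{j<l}q_{jl}\,\rho_j(x)\rho_l(x)=0,\qquad q_{jl}=(-1)^{j+l}\frac{(t_l-t_j)(t_{l'}-t_{j'})}{\theta_j\theta_l},$$
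where $j'<l'$ are the other two indices. The quadric is a cone whose vertex is the true vector $\theta$. Complementary pairs have equal signed numerators, so
$$\theta_1=\Big(\frac{q_{02}\,q_{03}}{q_{12}\,q_{13}}\Big)^{1/2},$$
with analogous formulas for $\theta_2$ and $\theta_3$. No stratum needs to be free of bias. By Theorem 3, five generic strata are enough for identification.

## Appendix A. Algebraic lemmas

Put $r=K-k$, so that (1) reads $dr\ge K$. The letter $S$ denotes an arbitrary real $d\times k$ matrix, and $\phi_j\in\mathbb R^k$ is row $j$ of $\Phi$.

For $\Phi$ of rank $k$, let $\Psi$ be an $r\times K$ matrix whose kernel is the column space of $\Phi$. Denote its columns by $\psi_j$. For a table $M$, let $\Gamma(M)$ be the $dr\times K$ matrix with columns $M_j\otimes\psi_j$. Then
$$M\operatorname{diag}(z)=S\Phi^\top\text{ for some }S\quad\Longleftrightarrow\quad\Gamma(M)z=0. \tag{5}$$
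If $\Phi$ is in general position, a nonzero vector in its column space has at most $k-1$ zero entries. Hence any $r$ columns of $\Psi$ are independent.

**Lemma 1.** *Let $\Phi$ be in general position. Every table with $r+1$ equal columns is a limit of tables $S\Phi^\top\operatorname{diag}(\lambda)$ with all $\lambda_j\ne0$.*

*Proof.* Let $M_j=c$ for $j\in\mathcal B$, where $|\mathcal B|=r+1$. There are $k-1$ indices outside $\mathcal B$. By general position, some $y\in\mathbb R^k$ has $\phi_j^\top y=0$ exactly for $j\notin\mathcal B$. Also, some $S'$ has $S'\phi_j=M_j$ for all $j\notin\mathcal B$.

Take $S=cy^\top+\varepsilon S'$. Set $\lambda_j=1/(\phi_j^\top y)$ on $\mathcal B$ and $\lambda_j=1/\varepsilon$ elsewhere, and let $\varepsilon\to0$. ∎

**Lemma 2.** *Let $\Phi$ be in general position. The maximal rank of the differential of $(S,\lambda)\mapsto S\Phi^\top\operatorname{diag}(\lambda)$ is $dk+\min(dr,K-1)$.*

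*Proof.* It suffices to consider points with all $\lambda_j\neq0$. Let $M$ be the image of such a point. Variations of $S$ span the kernel of $H\mapsto H\operatorname{diag}(\lambda)^{-1}\Psi^\top$, which has dimension $dk$. This linear map sends the derivative in $\lambda_j$ to $M_j\psi_j^\top/\lambda_j^2$. The differential therefore has rank $dk+\operatorname{rank}\Gamma(M)$.

By (5), $\Gamma(M)$ annihilates $(1/\lambda_j)_j$, so its rank is at most $\min(dr,K-1)$.

To attain the bound, take a table with $r+1$ columns equal to $e_0$. Fill the other $k-1$ columns with $e_1,\dots,e_{d-1}$, using each $r$ times for as long as columns remain. Any columns left over are arbitrary. For this table, $\Gamma$ has rank $r+\min\{k-1,(d-1)r\}=\min(K-1,dr)$. Lemma 1 and lower semicontinuity of rank complete the proof. ∎

For a family $\mathcal F$ of $K\times k$ matrices, define
$$\mathcal H(\Theta,\mathcal F)=\operatorname{span}\{m(\Theta\circ(S\Phi^\top)):S\in\mathbb R^{d\times k},\ \Phi\in\mathcal F\}.$$

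**Lemma 3.** *The map $L_a(\theta_a)$ preserves $\mathcal H=\mathcal H(\Theta,\mathcal F)$. Suppose further that one of the following holds:*

*(a) $\mathcal F$ consists of one matrix in general position, and $dr\ge K$;*

*(b) $\mathcal F$ contains a matrix in general position, and $k<\min(d,K)$.*

*Then $L_a(\eta)$ preserves $\mathcal H$ only if $\eta$ is a multiple of $\theta_a$.*

*Proof.* For fixed $a$, the $E_{aj}$ commute and square to zero. Hence
$$\exp\{tL_a(\eta)\}=\bigotimes_j(I+t\eta_je_ae_0^\top).$$
Put $\zeta_j=\eta_j/\theta_{aj}$. Since $\theta_{0j}=1$,
$$\exp\{tL_a(\eta)\}\,m(\Theta\circ M)=m(\Theta\circ M'),\qquad M'_j=M_j+t\zeta_jM_{0j}e_a. \tag{6}$$
A subspace is preserved by $L_a(\eta)$ if and only if it is preserved by these exponentials. If $\zeta$ is constant, (6) is a row operation on $M=S\Phi^\top$, and hence on $S$. This proves the first claim.

Now suppose $L_a(\eta)$ preserves $\mathcal H$ and $\zeta$ is not constant. In both cases $r\ge1$, so we can choose a set $\mathcal B$ of $r+1$ strains on which $\zeta$ is not constant. The map $m$ is continuous and linear in each column. By Lemma 1, $m(\Theta\circ M)\in\mathcal H$ whenever $M_j=e_0$ on $\mathcal B$. Apply (6) with $t=1$, which acts invertibly on each column. We obtain
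$$m(\Theta\circ M)\in\mathcal H\quad\text{whenever }M_j=e_0+\zeta_je_a\text{ for all }j\in\mathcal B. \tag{7}$$
Every function of $M$ that is linear in each column is a linear functional of $m(\Theta\circ M)$. For a contradiction, it is enough to find such a function that vanishes on all tables $S\Phi^\top$ with $\Phi\in\mathcal F$, but not on all tables in (7).

*Case (b).* Let the $k-1$ columns outside $\mathcal B$ be distinct unit vectors other than $e_0$ and $e_a$. This is possible because $d\ge k+1$. Together with two columns in $\mathcal B$ having different $\zeta_j$, they give a nonzero minor of order $k+1$. Multiply this minor by the entries $M_{0j}$ of the remaining columns, which equal one here. The product is linear in each column and vanishes on every table of rank at most $k$, as required.

*Case (a).* Each $K\times K$ minor of $\Gamma(M)$ is linear in every column of $M$. By (5), it vanishes when $M=S\Phi^\top$. It remains to choose the columns outside $\mathcal B$ so that $\Gamma(M)$ has rank $K$.

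Define
$$\mathcal U=\operatorname{span}\{(e_0+\zeta_je_a)\otimes\psi_j:j\in\mathcal B\},\qquad \mathcal U_j=\mathbb R^d\otimes\psi_j\quad(j\notin\mathcal B).$$
We claim that every set $\mathcal J$ of $q$ strains outside $\mathcal B$ satisfies
$$\dim\Big(\mathcal U+\sum_{j\in\mathcal J}\mathcal U_j\Big)\ge r+1+q. \tag{8}$$
If $q\ge r$, the left side is $dr\ge K\ge r+1+q$.

If $q<r$, choose $\mathcal B'\subset\mathcal B$ of size $r-q+1$ on which $\zeta$ is not constant. Modulo $\operatorname{span}\{\psi_j:j\in\mathcal J\}$, the vectors $\psi_j$ with $j\in\mathcal B'$ lie in a space of dimension $r-q$, and any $r-q$ of them are independent. They therefore satisfy exactly one linear relation up to scale, and all its coefficients are nonzero.

Suppose $\sum_{j\in\mathcal B'}z_j(e_0+\zeta_je_a)\otimes\psi_j$ lies in $\sum_{j\in\mathcal J}\mathcal U_j$. Then both $(z_j)$ and $(\zeta_jz_j)$ are multiples of that relation. As $\zeta$ is not constant on $\mathcal B'$, this forces $z=0$. The left side of (8) is thus at least $dq+(r-q+1)\ge r+1+q$, which proves the claim.

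Taking $q=0$ shows that the $r+1$ generators of $\mathcal U$ are independent. Rado's (1942) theorem states that finitely many subspaces admit linearly independent representatives if any $q$ of them span at least $q$ dimensions, for every $q$. By (8), it applies to the images of the $\mathcal U_j$ modulo $\mathcal U$. The resulting representatives $M_j\otimes\psi_j$ give $\Gamma(M)$ rank $K$. ∎

Call a random vector *free* if no nonzero polynomial vanishes at it almost surely.

**Lemma 4.** *Let $\xi$ be a bounded free random vector of dimension at least one. Among bounded Borel maps $v$ into $\mathbb R^K$, those for which $(\xi,v(\xi))$ is free are dense in the supremum norm.*

*Proof.* Fix a degree $b$, and consider the Gram determinant of the monomials of degree at most $b$ in $(\xi,v(\xi))$. It is continuous in $v$ and polynomial along lines. If it is not identically zero, it is therefore nonzero on an open dense set. By Baire's theorem, it suffices to find one $v$ for each $b$ at which it is nonzero.

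The support of $\xi$ lies in no algebraic hypersurface, and this remains true after removing finitely many points. It thus contains disjoint finite sets $Z_c$, indexed by $c\in\{0,\dots,b\}^K$, none of which lies in a hypersurface of degree at most $b$. Let $v$ equal $c$ on a small neighbourhood of $Z_c$.

Suppose $F$ has degree at most $b$ and $F(\xi,v(\xi))=0$ almost surely. By continuity, $F(\cdot,c)$ vanishes on $Z_c$, so it is identically zero. This holds for every $c$ in the grid, and hence $F=0$. ∎

## Appendix B. Proofs of identification results

**Proof of Theorem 1.** Write a vector $f\in(\mathbb R^d)^{\otimes K}$ as $\sum_cf_c$, according to the equivalence classes $c$ of $\sim$. Put $F_c(N)=f_c^\top m(N)$. Then
$$f^\top Gf=\sum_cE_P\big[F_c\{p(X)\}^2\big].$$
Each $F_c$ is homogeneous in every row and every column. By (4), $f\in\ker G$ if and only if, for every $c$,
$$F_c[\Theta\circ\{s(X)\Phi(X)^\top\}]=0\quad\text{almost surely}.$$
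By Assumption 4, we may replace $s(X)$ here by all matrices $S$ whose rows sum to one. By homogeneity and continuity, we may then take all real $S$. Different classes $c$ have different multidegrees in the rows of $S$, so the $F_c$ all vanish identically in $S$ exactly when their sum does. Hence
$$f\in\ker G\quad\Longleftrightarrow\quad\text{almost surely, }f^\top m[\Theta\circ\{S\Phi(X)^\top\}]=0\text{ for all }S. \tag{9}$$

Choose a set $\mathcal X_0$ of probability one on which Assumption 3 holds, and on which the identity in (9) holds for a basis of $\ker G$. By (9), the range of $G$ is $\mathcal H(\Theta,\{\Phi(x):x\in\mathcal X_0\})$. Lemma 3 gives $\ker C_a=\operatorname{span}(\theta_a)$, and (3) follows because $\theta_{a0}=1$. Finally, $G$ is singular, since otherwise $Q=0$ and $C_a=0$. ∎

**Proof of Theorem 2.** The hypothesis is $dr\le K-1$, or equivalently $1+(d-1)r\le k$. It also implies $k\ge2$.

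*Step 1: the observed odds ratios are free.* By Lemma 2, the tables $\Theta\circ\{S\Phi^\top\operatorname{diag}(\lambda)\}$ contain a nonempty open subset of $\mathbb R^{d\times K}$. By (9), whose derivation used only Assumptions 1–4, $G$ is nonsingular.

The vector $\rho(X)=(\rho_{aj}(X))_{a,j\ge1}$ is a rational function of $s(X)$. Suppose a polynomial vanishes at $\rho(X)$ almost surely. Clearing denominators and using Assumption 4, we see that it vanishes at the odds ratios of all the tables above, wherever these are defined. It is therefore zero, so $\rho(X)$ is free.

We regard $\rho$ as a table with ones in row $0$ and column $0$. By the lower bound on $p$, it takes values in a compact set $\mathcal C$ of positive tables.

*Step 2: a sparse representation.* Call $k$ of the strains *pure*, and identify them with the hidden classes. Call the other $r$ strains *mixed*. Choose one pure strain $u_*$. Give each mixed strain $j$ its own $d-1$ further pure strains $u(j,1),\dots,u(j,d-1)$. There are enough because $1+(d-1)r\le k$.

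Define $\Phi^0$ as follows. The row of a pure strain is the indicator of its class. The row of a mixed strain $j$ is the indicator of $\{u_*,u(j,1),\dots,u(j,d-1)\}$.

Assign a vaccination level $\delta(u)$ to each pure strain, with $\delta(u_*)=0$ and $\delta\{u(j,a)\}=a$. Any remaining assignments are arbitrary. Define a table $\Theta'$ by
$$\theta'_{au}=\begin{cases}1,&a=\delta(u),\\ 1/\varepsilon,&a\ne\delta(u),\end{cases}\quad\text{for pure }u,\qquad\theta'_{aj}=1\quad\text{for mixed }j.$$
Let $M=\rho/\Theta'$ entrywise. As $\varepsilon\to0$, each pure column $M_u$ tends to $\rho_{\delta(u)u}e_{\delta(u)}$, uniformly on $\mathcal C$. For all small $\varepsilon$, each mixed column therefore has a unique expansion
$$M_j=b_{j0}M_{u_*}+\sum_{a\ge1}b_{ja}M_{u(j,a)},$$
whose coefficients are positive and continuous on $\mathcal C$. Fix such an $\varepsilon$.

Put $z^0_j=1/b_{j0}$ for mixed $j$, put $z^0_{u(j,a)}=b_{ja}/b_{j0}$, and set all other coordinates of $z^0$ to one. Then $M\operatorname{diag}(z^0)=S^0(\Phi^0)^\top$, where $S^0$ has the positive columns $z^0_uM_u$.

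For $\Phi^0$, the system $\Gamma(M)z=0$ has one block of $d$ equations for each mixed strain. The unknowns $z_j,z_{u(j,1)},\dots,z_{u(j,d-1)}$ occur only in block $j$. Their coefficient vectors are independent because $b_{j0}\neq0$. Thus $\Gamma(M)$ has full row rank throughout $\mathcal C$.

*Step 3: perturbation into the model.* Choose a strictly positive $\Phi'$ in general position and close to $\Phi^0$. With the pure strains listed first, take
$$\Psi'=\big[-\Phi'_{\rm mixed}(\Phi'_{\rm pure})^{-1},\ I_r\big].$$
Let $\Pi(\rho)$ be the orthogonal projection onto the kernel of the corresponding matrix $\Gamma'(M)$. When $r=0$, this projection is the identity. By full row rank, $\Pi$ is rational in $\rho$ and jointly continuous in $(\rho,\Phi')$.

For $v\in\mathbb R^K$, put $z=\Pi(\rho)v$, and use (5) to define $S$ by $M\operatorname{diag}(z)=S\Phi'^\top$. By compactness, $z$ and $S$ are positive for all $\rho\in\mathcal C$, provided that $\Phi'$ is close enough to $\Phi^0$ and $v$ is close enough to $z^0(\rho)$. By Step 1 and Lemma 4, we may choose such a $v=v(\rho)$ with $(\rho(X),v\{\rho(X)\})$ free.

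Define a joint law of $(A,U,J)$ given $X=x$ by
$$P'(a,u,j\mid x)=\frac{p_{a0}(x)p_{0j}(x)}{p_{00}(x)\,z_j(x)}\,\theta'_{aj}\,S_{au}(x)\,\phi'_{ju}.$$
Summing over $u$ gives $p_{aj}(x)$. Take $R=1$, give $(X,A,\Delta)$ its observed law, and draw $(U,J)$ from $P'(u,j\mid A,X)$ independently of $\Delta$ given $(A,X)$. This reproduces the observed law, including the unsequenced cases. It satisfies Assumptions 1–3, with stable loadings $\phi'_{ju}/\phi'_{0u}$ and
$$\exp\beta'_{aj}=\frac{\theta'_{aj}\theta'_{00}}{\theta'_{a0}\theta'_{0j}}.$$

*Step 4: verification of Assumption 4.* The new composition $s'$ is obtained by normalizing the rows of $(S_{au}\phi'_{0u})$. It is a rational function of $(\rho,v)$ whose denominators do not vanish on the data.

The image of this function contains an open set. To see this, take $\tilde s$ near an attained value of $s'$, and put $\tilde S=(\tilde s_{au}/\phi'_{0u})$. Let $\tilde\rho$ be the table of odds ratios of $\Theta'\circ(\tilde S\Phi'^\top)$. It is close to an attained value of $\rho$, so $\Gamma'$ still has full row rank there. For some positive vectors $\tilde z$ and $c$,
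$$(\tilde\rho/\Theta')\operatorname{diag}(\tilde z)=\operatorname{diag}(c)\tilde S\Phi'^\top.$$
By (5), $\Pi(\tilde\rho)\tilde z=\tilde z$, so the function sends $(\tilde\rho,\tilde z)$ to $\tilde s$.

A nonzero polynomial in $s'$ is therefore a nonzero rational function of $(\rho,v)$. By freeness, it does not vanish almost surely. This is Assumption 4.

*Step 5: unboundedness.* Given $a,j\ge1$, label the strains so that $0$ and $j$ are pure, with assigned levels $0$ and $a$ in either order. This is possible whether $r=0$ or $r\ge1$. The two orders give $\exp\beta'_{aj}=\varepsilon^2$ and $\varepsilon^{-2}$, and $\varepsilon$ may be arbitrarily small. ∎

**Proof of Theorem 3.** We use standard facts about the dimension of real algebraic and semialgebraic sets (Bochnak, Coste and Roy, 1998).

Let $\mathcal V$ be the real Zariski closure of the tables $\Theta\circ\{S\Phi^\top\operatorname{diag}(\lambda)\}$. Define $\mathcal V'$ likewise from any real $K\times k$ matrix $\Phi'$ and any positive table $\Theta'$ with ones in row and column $0$. Both sets are irreducible, being closures of polynomial images of affine space. Both are invariant under row and column scaling.

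By Lemma 2, $\dim\mathcal V=dk+K-1$. The redundancy $(S,\lambda)\mapsto(cS,\lambda/c)$ gives $\dim\mathcal V'\le dk+K-1$. Hence $\mathcal V\subset\mathcal V'$ implies $\mathcal V=\mathcal V'$. Taking the span of $m$ over this common set gives $\mathcal H(\Theta,\{\Phi\})=\mathcal H(\Theta',\{\Phi'\})$. Lemma 3 then gives $\Theta'=\Theta$.

Consequently, whenever $\Theta'\ne\Theta$,
$$\{s:\Theta\circ(s\Phi^\top)\in\mathcal V'\}\ \text{ is a proper algebraic subset of }\mathbb R^{d(k-1)}. \tag{10}$$
A competitor with fewer than $k$ classes is covered by adding columns to its loading matrix. By (4), any competitor places $s(X)$ in the set in (10) almost surely. This proves (i).

For (ii), we use a dimension count of the kind in Sontag (2002). If $k=1$, the set in (10) is empty and we are done, so let $k\ge2$.

Enlarge the column space of a competitor's loading matrix to dimension $k$. After the strains are reordered, this space has a basis matrix consisting of $I_k$ above an $r\times k$ matrix $H$. Rescaling rows and columns of $H$ by nonzero numbers does not change the set of tables generated. For each zero pattern of $H$, we may therefore set to one the entries on a spanning forest of its bipartite support graph. At most $(k-1)(r-1)$ entries remain free. Thus all competitors are covered by finitely many families of pairs $(\Theta',\Phi')$, each with at most
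$$\nu=(d-1)(K-1)+(k-1)(r-1)$$
parameters.

For one family, consider the tuples $(\Theta',\Phi',s_1,\dots,s_\ell)$ in which $\Theta'\neq\Theta$ and every $\Theta\circ(s_i\Phi^\top)$ has the form $\Theta'\circ\{S\Phi'^\top\operatorname{diag}(\lambda)\}$. They form a semialgebraic set. By (10), its fibre over each $(\Theta',\Phi')$ has dimension at most $\ell\{d(k-1)-1\}$. Its total dimension is therefore at most $\nu+\ell d(k-1)-\ell$, which is less than $\ell d(k-1)$. Its projection onto $(s_1,\dots,s_\ell)$ has Lebesgue measure zero, and so does the union over the finitely many families. ∎

## Appendix C. Proof of the limiting distribution

**Proof of Theorem 4.** Write $P_n$ for the empirical mean. The polynomial $g$ has bounded derivatives on $[0,1]^{d\times K}$. Condition on the training data for one fold. A summand of $\hat G$ then has bias $O(\|\hat p_i-p\|^2)$, by Taylor's theorem. It differs in $L^2(P)$ by $O(\|\hat p_i-p\|)$ from the summand formed with $p$. Condition 1 and Chebyshev's inequality give
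$$\hat G-G=P_n\big[g(p)-G+\dot g(p;Y-p)\big]+o_P(n^{-1/2}).$$

By Weyl's inequality and Condition 2, exactly $\dim\ker G$ eigenvalues of $\hat G$ lie below $\tau_n$ with probability tending to one. The spectral projection for this group of eigenvalues is a smooth function of a symmetric matrix near $G$. Its derivative in direction $H$ is $-QHG^+-G^+HQ$ (Kato, 1966, Chapter II).

We have $QG=0$. Also, $Qg\{p(X)\}=0$ almost surely, because $g\{p(X)\}$ is positive semidefinite with mean $G$. With $\bar V=P_nV$, it follows that
$$\hat Q=Q-\bar V-\bar V^\top+o_P(n^{-1/2}).$$
Theorem 1 gives $QL_a(I-Q)=0$, and $\bar V=Q\bar V(I-Q)$ by construction. Therefore
$$\hat QL_a(I-\hat Q)=QL_a\bar V-\bar VL_a(I-Q)+o_P(n^{-1/2}).$$

The matrix $C_a^-$ is positive definite, since $\ker C_a$ is spanned by a vector whose coordinate $0$ is nonzero. The normal equations for $\hat\theta_a$ are
$$\hat C_a^-(\hat\theta_a^--\theta_a^-)=-\big(\langle\hat B_{aj},\hat QL_a(I-\hat Q)\rangle\big)_{j\ge1}.$$
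Substitute the preceding expansion, use $B_{aj}=QB_{aj}(I-Q)$, and apply the delta method to the logarithm. This gives the stated linear expansion. The function $D$ is bounded and has mean zero, so the central limit theorem applies.

The estimated matrices are consistent, and $\dot g(p;y-p)$ is bounded and Lipschitz in $p$. The estimated influence function therefore converges to $D$ in empirical mean square. This proves consistency of the covariance estimator.

To prove nonsingularity, consider the submodel that fixes the law of $X$ and replaces $p_{aj}(x)$ by a quantity proportional to $\exp(t_{aj})p_{aj}(x)$, where $t_{a0}=t_{0j}=0$. It retains the factorization (4), with the same $s$ and $\Phi$ and with parameter $\beta+t$. The range of $G$ changes by an invertible diagonal map, so its dimension is constant.

Let $\sigma$ be the score at $t=0$. The derivative of $G$ along the submodel is $E_P[\dot g(p;Y-p)\,\sigma]$, taken coordinatewise in $\sigma$. Differentiating (3) by the same calculation as above gives $E_P[D\sigma^\top]=I$. Hence $\operatorname{cov}(D)$ is nonsingular. ∎
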